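\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\e}{{\rm e}}
\newenvironment{Proof}{\par\noindent{\bf Proof}\ }{\hfill$\Box$\par\medskip}

\title{On the cycle maximum of birth-death processes:\\
a short proof of Boucherie's compactness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats birth-death processes for which the ratio of birth rate to death rate tends to a limit $r\in(0,\infty)$, $r\neq1$. We give a short, self-contained proof of Boucherie's theorem that the maxima over $k$ cycles, conditioned to be finite if $r>1$, form a stochastically compact sequence. The proof consists of a ratio limit for the tail of the cycle maximum and the choice of a convergent subsequence of one bounded real sequence.

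The argument also determines all partial limit distributions: they are Gumbel distributions rounded to a lattice. They have the form $\exp(-\exp(-x+\epsilon))$ given by Boucherie, with $\epsilon$ in the range that he specifies, but $\epsilon$ is a periodic function of $x$ and cannot be taken constant.
\end{abstract}

\section{Introduction}
The highest state that a birth-death process attains in $k$ busy cycles, $\Y^{(k)}$, is the largest of $k$ independent copies of the cycle maximum $\Y$ (\citealp{Asmussen1998}). Suppose that the ratio of the birth rate to the death rate in state $n$ tends to $r\in(0,\infty)$, $r\neq1$. Then no linear normalisation of $\Y^{(k)}$ has a non-degenerate limit, see \cite{Serfozo1988}. The main result of \citet[Theorems 6 and 7]{Boucherie2022} provides a substitute: $\Y^{(k)}$ is stochastically compact if $r<1$, and the same holds conditionally on $\Y^{(k)}<\infty$ if $r>1$. The partial limits are given there as $\exp(-\exp(-x+\epsilon))$, with $-|\log r|\leq\epsilon\leq0$.

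The proof in \cite{Boucherie2022} starts from the exact tail asymptotics of $\Y$, derived from one recursion for $r<1$ and another for $r>1$. These are used to verify three integral conditions, after which compactness follows from a general criterion of \citet[Theorem 4]{DeHaanResnick1984}. Bounds on the limits are obtained separately, by inverting a continuous interpolation of the tail and invoking \cite{Anderson1970}.

We centre the maxima at an integer, the last level that at least one of the $k$ cycles is expected to reach. Seen from this level, the distribution of the maximum asymptotically depends on $k$ only through one bounded number, so that stochastic compactness reduces to the Bolzano-Weierstrass theorem. Exact tail asymptotics, interpolation, integral conditions and Helly's selection theorem are not needed, and no result from extreme value theory is used. The limits appear in closed form. This shows that the expression for them in \cite{Boucherie2022} is correct if $\epsilon$ may depend on $x$, and false, for every normalisation, if $\epsilon$ is read as a constant.

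The ingredients are classical, and our contribution is the direct route from the rates to the theorem. Convergence of the ratio of successive tail probabilities is the condition introduced in \cite{Anderson1970}. This ratio also governs the non-convergence in \cite{Serfozo1988}, where transient processes conditioned on a finite maximum are treated as well. Under Anderson's condition, discrete Gumbel limits are known to arise along geometrically growing sample sizes, see \cite{HallTemido2006}. Describing partial limits as rounded continuous random variables, indexed by a phase, follows \cite{Janson2006}, and our computation adapts the one for geometric samples in his Example 4.3, see also \citet[Section 4]{Barbe2008}.

Section \ref{sec:cycle} derives the distribution of the cycle maximum. Section \ref{sec:limit} proves the theorem, in Lemma \ref{lem:ratio} and Theorem \ref{thm:main}, and adds two complements. Section \ref{sec:ex} evaluates the normalising constants in examples.

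\section{The maximum over one cycle}\label{sec:cycle}
We use the parametrisation of \cite{Boucherie2022}. The process has states $0,1,2,\ldots$, and birth and death rates
\[
\lambda(n)=\lambda\frac{\psi(n)}{\phi(n)},\quad n\geq0,\qquad
\mu(n)=\mu\frac{\psi(n-1)}{\phi(n)},\quad n\geq1,
\]
where $\lambda,\mu,\psi,\phi$ are positive. Dividing $\psi$ and $\phi$ by $\psi(0)$, we may take $\psi(0)=1$. Put $\rho=\lambda/\mu$, and $\beta=\lim_{n\to\infty}\psi(n+1)/\psi(n)$ whenever this limit exists, so that $r=\beta\rho$.

The cycle maximum $\Y\in\{1,2,\ldots,\infty\}$ is the supremum of the states visited, starting from state 1, before state 0 is reached. It depends on the jump chain only. Let
\[
w_i=\frac1{\psi(i)\rho^i},\qquad S_n=\sum_{0\leq i<n}w_i,\quad 1\leq n\leq\infty .
\]
For completeness we recall the gambler's ruin argument for the distribution of $\Y$. Let $h(i)$ be the probability of reaching $n$ before 0 from state $i$. Then $\lambda(i)[h(i+1)-h(i)]=\mu(i)[h(i)-h(i-1)]$ for $0<i<n$. As $\lambda(i)w_i=\mu(i)w_{i-1}$, the increments $h(i+1)-h(i)$, $0\leq i<n$, are proportional to $w_i$. They add up to 1, and $w_0=1$, so
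\begin{equation}\label{eq:Y}
\PP(\Y\geq n)=h(1)=1/S_n,\qquad n\geq1 .
\end{equation}

To treat recurrent and transient processes together we always condition on a finite maximum. This has no effect if $S_\infty=\infty$, since $\PP(\Y=\infty)=1/S_\infty$. By \eqref{eq:Y},
\begin{equation}\label{eq:T}
T(n):=\PP(\Y\geq n\mid\Y<\infty)=
\begin{cases}
1/S_n, & \mbox{if } S_\infty=\infty,\\[1mm]
\dfrac{S_\infty-S_n}{(S_\infty-1)S_n}, & \mbox{if } S_\infty<\infty .
\end{cases}
\end{equation}
In both cases $T(1)=1$, and $T(n)$ is positive and decreases to 0.

\section{Limit theorems}\label{sec:limit}
Let $\Y^{(k)}$ be the maximum of $k$ independent copies of $\Y$, and let $\M_k$ have the distribution of $\Y^{(k)}$ given $\Y^{(k)}<\infty$. By independence,
\begin{equation}\label{eq:M}
\PP(\M_k<n)=(1-T(n))^k,\qquad n\geq 1.
\end{equation}
If $\beta$ exists, $0<\beta\rho<\infty$ and $\beta\rho\neq1$, we write
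\[
q=\min\{\beta\rho,\,1/(\beta\rho)\},\qquad a=1/\log(1/q).
\]

\subsection{Tail behaviour}
The following ratio limit is all that we need to know about the tail.

\begin{Lemma}\label{lem:ratio}
If $\beta$ exists, $0<\beta\rho<\infty$ and $\beta\rho\neq1$, then $T(n+1)/T(n)\to q$ as $n\to\infty$.
\end{Lemma}
\begin{Proof}
We have $w_i\sim\beta\rho\,w_{i+1}$. Positive series with asymptotically equivalent terms have equivalent partial sums if they diverge, and equivalent remainders if they converge. If $\beta\rho<1$, then $S_\infty=\infty$, and hence $S_n\sim\beta\rho\,S_{n+1}$. If $\beta\rho>1$, then $S_n\to S_\infty<\infty$, and $S_\infty-S_n\sim\beta\rho\,(S_\infty-S_{n+1})$. Now apply \eqref{eq:T}.
\end{Proof}

\subsection{Weak convergence of sample maxima}
\begin{Definition}[\citealp{DeHaanResnick1984}]
The sequence $\M_k$ is stochastically compact if, for some constants $a_k>0$ and $b_k$, each subsequence of $(\M_k-b_k)/a_k$ has a further subsequence with a non-degenerate limit in distribution. These limits are the partial limit distributions.
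\end{Definition}

We will use the constants $a_k=a$ and $b_k=m_k+\theta_k$, where
\begin{equation}\label{eq:const}
m_k=\max\{n\geq1: kT(n)\geq1\},\qquad \theta_k=a\log\big(kT(m_k)\big).
\end{equation}
Since $T$ is positive, $m_k\to\infty$. Let $\W$ be a Gumbel random variable, $\PP(\W\leq x)=\exp(-\e^{-x})$, and let $\{y\}=y-\lfloor y\rfloor$.

\begin{Theorem}\label{thm:main}
Assume that $\beta$ exists, $0<\beta\rho<\infty$ and $\beta\rho\neq1$. Then $\M_k$ is stochastically compact. The partial limit distributions of $(\M_k-b_k)/a$ are exactly the distributions $G_\theta$ of $(\lfloor a\W+\theta\rfloor-\theta)/a$, $0\leq\theta<1$. For $-\infty<x<\infty$,
\begin{equation}\label{eq:G}
G_\theta(x)=\exp\big(-\exp(-x+\epsilon_\theta(x))\big),\qquad
\epsilon_\theta(x)=(1-\{ax+\theta\})\log q\in[\log q,0).
\end{equation}
\end{Theorem}
\begin{Proof}
From $kT(m_k+1)<1\leq kT(m_k)$ and Lemma \ref{lem:ratio},
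\[
0\leq\theta_k<a\log\frac{T(m_k)}{T(m_k+1)}\to1 .
\]
Each subsequence therefore has a further subsequence along which $\theta_k\to\theta$ for some $\theta\in[0,1]$. Along it $kT(m_k)\to q^{-\theta}$, so that Lemma \ref{lem:ratio} gives $kT(m_k+j)\to q^{j-\theta}$ for every integer $j$. By \eqref{eq:M},
\begin{equation}\label{eq:key}
\PP(\M_k-m_k<j)=(1-T(m_k+j))^k\to\exp(-q^{j-\theta})=\PP(a\W+\theta<j).
\end{equation}
Thus $\M_k-m_k$ converges in distribution to $\lfloor a\W+\theta\rfloor$, which takes every integer value with positive probability. Hence $(\M_k-b_k)/a$ has the non-degenerate limit $G_\theta$, where $G_1=G_0$. This proves stochastic compactness, and shows that there are no other partial limits.

To see that each $\theta\in[0,1)$ occurs, take $k=k(n)=\lceil q^{-\theta}/T(n)\rceil$. Then $1\leq kT(n)\to q^{-\theta}$ and $kT(n+1)\to q^{1-\theta}<1$. So $m_k=n$ for large $n$, and $\theta_k\to\theta$.

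Finally, $G_\theta(x)=\PP(a\W+\theta<\lfloor ax+\theta\rfloor+1)=\PP(\W<x-\epsilon_\theta(x))$, which is \eqref{eq:G}.
\end{Proof}

For $\beta\rho<1$ the conditioning is void and $\log q=\log(\beta\rho)$, which gives Theorem 6 of \cite{Boucherie2022}. For $\beta\rho>1$ we have $\log q=-\log(\beta\rho)$, which gives his Theorem 7. The range for $\epsilon$ is sharp, since for fixed $x$ the value $\epsilon_\theta(x)$ runs through $[\log q,0)$ as $\theta$ varies.

\subsection{Two complements}
The dependence of $\epsilon$ on $x$ is not displayed in \cite{Boucherie2022}. It cannot be removed by another normalisation.

\begin{Corollary}\label{cor:atom}
Under the assumptions of Theorem \ref{thm:main}, and for arbitrary constants $a'_k>0$, $b'_k$, no subsequence of $(\M_k-b'_k)/a'_k$ has a continuous limit distribution. In particular, no partial limit is a Gumbel distribution.
\end{Corollary}
\begin{Proof}
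Weak convergence to a continuous distribution function is uniform, so the mass of the largest atom would tend to 0 along the subsequence. This mass does not depend on the normalisation. However, by \eqref{eq:key}, along a further subsequence $\PP(\M_k=m_k)\to\PP(0\leq a\W+\theta<1)>0$.
\end{Proof}

For compactness alone, the centring $m_k$ also works when $\beta$ does not exist. Let $\underline\beta$ and $\overline\beta$ be the lower and upper limits of $\psi(n+1)/\psi(n)$.

\begin{Theorem}\label{thm:ext}
If $0<\underline\beta\rho\leq\overline\beta\rho<1$ or $1<\underline\beta\rho\leq\overline\beta\rho<\infty$, then $\M_k$ is stochastically compact.
\end{Theorem}
\begin{Proof}
Choose $0<r_1<r_2$, both on the same side of 1, with $r_1w_{i+1}\leq w_i\leq r_2w_{i+1}$ for large $i$. Summing these inequalities as in Lemma \ref{lem:ratio} places the limit points of $T(n+1)/T(n)$ in $[r_1,r_2]$ if $r_2<1$, and in $[1/r_2,1/r_1]$ if $r_1>1$. So there are $u,v\in(0,1)$ with $u\leq T(n+1)/T(n)\leq v$ for large $n$. For fixed $j\geq0$ and large $k$, \eqref{eq:M} and the definition of $m_k$ give
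\[
\PP(\M_k>m_k+j)\leq kT(m_k+1+j)\leq v^j,\qquad
\PP(\M_k<m_k-j)\leq\e^{-kT(m_k-j)}\leq\exp(-v^{-j}).
\]
Hence the integer-valued sequence $\M_k-m_k$ is tight, and each subsequence has a weakly convergent subsequence. As $u\leq kT(m_k+1)<1$ for large $k$, the limit points of $\PP(\M_k-m_k\leq0)$ lie in $[\e^{-1},\e^{-u}]$, so no limit is degenerate.
\end{Proof}

\section{Examples}\label{sec:ex}
Suppose that $\psi(n)\rho^n\sim Cn^pq^n$, with $C>0$, $p$ real and $0<q<1$. Then $w_n=S_{n+1}-S_n\sim(1/q-1)S_n$, so that $T(n)\sim Kn^pq^n$ with $K=C(1/q-1)$. Since $a\log q=-1$, \eqref{eq:const} gives $b_k=a\log(kKm_k^p)+o(1)$. Together with $b_k=m_k+O(1)$ this implies $m_k\sim a\log k$, and therefore
\begin{equation}\label{eq:b}
b_k=a\big[\log k+p\log(a\log k)+\log K\big]+o(1).
\end{equation}
Omitting the $o(1)$ term does not change the partial limits.

\subsection{The multi-server queue}
For the $M/M/s$-queue, $\psi(n)=s^{s-n}/s!$ for $n\geq s$, so $\beta=1/s$ and Theorem \ref{thm:main} applies whenever $\rho\neq s$. For $\rho<s$, \eqref{eq:b} shows that we may take
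\[
a_k=\frac1{\log(s/\rho)},\qquad
b_k=\frac{\log k+\log\big((s/\rho-1)s^s/s!\big)}{\log(s/\rho)} .
\]

\subsection{The aggregated Kelly-Whittle network}
In \citet[Section 4.3]{Boucherie2022}, Norton's theorem is used to associate a birth-death process with an open Kelly-Whittle network. This process has $\rho=\mu_0$, the arrival parameter, and $\psi=\Psi$, the normalising constant of a closed network. If $\Psi(N)\sim CN^{d-1}\nu^N$ and $0<\nu\mu_0<1$, as in the examples given there with $d$ bottleneck queues, then Theorem \ref{thm:main} and \eqref{eq:b} apply with $q=\nu\mu_0$ and $p=d-1$.

We assert this for the associated birth-death process only, because its cycle maximum need not be distributed as that of the total population of the network. For two single-server queues in tandem, with arrival rate 1 and both service rates 2, the network has $\PP(\Y=1)=(2/3)^2$. The associated process has $\Psi(1)\mu_0=1$, and hence $\PP(\Y=1)=1/2$ by \eqref{eq:Y}.

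\section{Concluding remarks}
The birth-death structure enters the proof of Theorem \ref{thm:main} only through Lemma \ref{lem:ratio}. Recurrent and transient processes differ only in that the lemma uses the partial sums of $\sum_i w_i$ for the former and its remainders for the latter. In particular, the family of partial limits is unchanged when $\beta\rho$ is replaced by $1/(\beta\rho)$, in agreement with the duality discussed in \cite{Boucherie2022}. The boundary cases $\beta\rho\in\{0,1,\infty\}$ lie outside his compactness theorem and are not treated here.

\end{document}
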